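# A Short Proof of the Limit Theorems for Parallel Replications Under a Time Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the central limit theorems of Glynn and Heidelberger for estimating a mean from independent replications run on $P$ processors with a time budget $t$. An exact covariance identity shows that the average computed by each processor is close, in mean square, to an average over a deterministic number of replications. The limit theorems then follow from the central limit theorem for i.i.d. random variables. When $P$ and $t$ grow together, we assume that the output $X$ and the running time $\tau$ of a replication have finite second moments and that $E[X^2\tau]<\infty$. The original proof assumed moments of orders $5+\delta$ and $4+\delta$, respectively. If every processor completes at least one replication, the growth of $P$ is unrestricted. Otherwise, we recover the original growth conditions, together with their accompanying tail assumptions.

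**Keywords:** parallel simulation, independent replications, exchangeability, central limit theorem

## 1. Introduction

An easy way to use a parallel computer for simulation is to let each processor generate independent replications until a deadline. The deadline favors short replications, however, and the resulting bias need not disappear as processors are added. Heidelberger [6] analyzed this effect, and Reia and Fontanari [12] give a recent illustration. Glynn and Heidelberger [4] showed how to remove the bias. One averages within each processor first, and requires a pre-selected set of processors to finish at least one replication each. Estimators of this type are now used in unbiased Markov chain Monte Carlo (see, e.g., [7] and [14]).

The main result of [4] is that this estimator is unbiased and, under moment and growth conditions, asymptotically normal as the budget and the number of processors increase together. The difficult part is the joint limit. It is proved in [4] by Lyapounov's theorem for triangular arrays. Lyapounov's condition is checked with a moment convergence theorem from [5], which in turn draws on the $L_p$ version of Anscombe's theorem due to Chow, Hsiung and Lai [3]. We know of no other published proof. Janson [8] obtains related moment convergence results from the theory of stopped random walks, but for sums normalized by time rather than by the random number of replications.

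The present paper replaces this chain of results by one identity. Let $\overline X(k)$ be the average of the first $k$ outputs on a processor, let $\widetilde N$ be the number of replications completed by the deadline (or 1, if there are none), and let $n$ be a positive integer. If the outputs have finite variance, then

$$E\big[(\overline X(\widetilde N)-\overline X(n))^2\big]=E\left[\frac{(X_1-X_2)^2}{2}\,\Big|\frac1{\widetilde N}-\frac1n\Big|\right]. \tag{1.1}$$

The proof is a few lines of symmetry. Under the moment assumptions in the abstract, dominated convergence shows that the right side is $o(1/t)$ for $n=\lceil t/E[\tau]\rceil$. The errors made by replacing $\widetilde N$ with $n$ have mean zero and are independent across processors, so they remain negligible however many processors there are. What is left is an ordinary i.i.d. average. No triangular array theorem, random index limit theorem or martingale inequality is needed.

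Several of the ingredients are old. The symmetry argument for unbiasedness is due to Pathak [11] and Kremers [9]; see also Kremers and Robson [10]. We recall a finite population variance formula of the same type from [11], and claim no novelty for the case $K=L$ of Proposition 3.2 below. Reverse stopping times are a familiar device in sequential analysis (see, e.g., Simons [13]), and comparing a random index with a deterministic one goes back to Anscombe [1]. Our contribution is to make this comparison exactly, through Equation 1.1, and to derive the parallel limit theorems from it.

The paper is organized as follows. Section 2 sets up notation and recalls the results of [4]. Section 3 treats a single processor, and Section 4 proves the limit theorems for the parallel estimators. Section 5 contains a summary.

## 2. Notation and Review

Replication $j$ on processor $i$ has output $X_{ij}$ and running time $\tau_{ij}$. Throughout, the pairs $(X_{ij},\tau_{ij})$ are i.i.d. copies of a pair $(X,\tau)$ with $E|X|<\infty$ and $0<\tau<\infty$ a.s. The two coordinates may be dependent. Let $\mu=E[X]$, $\sigma^2=\operatorname{Var}[X]$ and $m=E[\tau]$. We write $\Rightarrow$ for convergence in distribution, $I(A)$ for the indicator of $A$, and $E[Y;A]$ for $E[YI(A)]$.

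Let $S_i(k)=\tau_{i1}+\dots+\tau_{ik}$ and $\overline X_i(k)=(X_{i1}+\dots+X_{ik})/k$, with $S_i(0)=\overline X_i(0)=0$. For $t>0$, define

$$N_i(t)=\max\{k\ge0:S_i(k)\le t\},\qquad \widetilde N_i(t)=\max(1,N_i(t)),\qquad R_i(t)=X_{i1}I(\tau_{i1}>t).$$

Then $N_i(t)$ is finite and tends to infinity with $t$, a.s. If $m<\infty$, the strong law and the inequalities $S_i(N_i(t))\le t<S_i(N_i(t)+1)$ give $t/N_i(t)\to m$ a.s.

For deterministic integers $1\le P_1\le P$, the three estimators of [4] are

$$\overline\mu=\frac1P\sum_{i=1}^P\overline X_i(N_i(t)),\qquad \widetilde\mu_1=\frac1P\sum_{i=1}^P\overline X_i(\widetilde N_i(t)),\qquad \widetilde\mu_2=\overline\mu+\frac1{P_1}\sum_{i=1}^{P_1}R_i(t). \tag{2.1}$$

We suppress their dependence on $P$, $P_1$ and $t$. Since $\overline X_i(\widetilde N_i(t))=\overline X_i(N_i(t))+R_i(t)$, we have $\widetilde\mu_2=\widetilde\mu_1$ when $P_1=P$. More generally, put

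$$\mu_t=E[X;\tau\le t],\qquad \Delta(p)=\frac1p\sum_{i=1}^p\big(R_i(t)-E[R_i(t)]\big).$$

Then $E[R_i(t)]=\mu-\mu_t$, and

$$\overline\mu-\mu_t=(\widetilde\mu_1-\mu)-\Delta(P),\qquad \widetilde\mu_2-\mu=(\overline\mu-\mu_t)+\Delta(P_1). \tag{2.2}$$

We next recall the main result of [4], which consists of its Propositions 3.3 and 3.7 (we use the numbering of the technical report). The first states that $\widetilde\mu_2$ is unbiased and consistent. The second gives central limit theorems with $t$ fixed, with $P$ fixed, and with both increasing. In the last case it assumes that $\sigma^2>0$ and

$$E\big[|X|^{5+\delta}\big]<\infty,\qquad E\big[\tau^{4+\delta}\big]<\infty\qquad\text{for some }\delta>0. \tag{2.3}$$

It concludes that $\sqrt{Pt}\,(\widetilde\mu_2-\mu)\Rightarrow N(0,m\sigma^2)$ as $t,P_1,P\to\infty$ in each of the following situations:

1. $P_1/P$ is constant.
2. $P_1/P\to0$, with $E[X^2\tau^k]<\infty$ and $P/P_1=O(t^{k-1})$ for some $k>1$.
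3. $P_1/P\to0$, with $E[X^2e^{\theta\tau}]<\infty$ and $P/P_1=O(e^{\theta t}/t)$ for some $\theta>0$.

Propositions 3.2, 3.4–3.6, 3.8 and 3.9 of [4] give companion results for $\overline\mu$ and $\widetilde\mu_1$, convergence of second moments, and vector versions. We prove all of these statements and use none of them. In place of Equation 2.3 we assume only

$$E[X^2]<\infty,\qquad E[X^2\tau]<\infty,\qquad E[\tau^2]<\infty, \tag{2.4}$$

which follows from Equation 2.3 by the Cauchy–Schwarz inequality.

## 3. Sample Means on a Single Processor

In this section we drop the processor subscript. Call a function of the sequence $\{(X_j,\tau_j),\,j\ge1\}$ *$k$-symmetric* if it is unchanged when the first $k$ pairs are permuted, and call an event $k$-symmetric if its indicator is. A $k$-symmetric function is also $j$-symmetric for $j\le k$. Permuting the pairs does not change their joint distribution. Therefore, if $Y$ is $k$-symmetric and $YX_1$ is integrable, then $E[YX_j]=E[YX_1]$ for $j\le k$, and

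$$E[Y\,\overline X(k)]=E[YX_1]. \tag{3.1}$$

Call a positive integer valued random variable $K$ a *reverse stopping time* if $\{K<k\}$ is $k$-symmetric for every $k$. In that case $\{K=k\}=\{K<k+1\}\setminus\{K<k\}$ is also $k$-symmetric. Constants are reverse stopping times, and so is the maximum of two reverse stopping times.

The example of interest is $K=\max(r,N(t))$ for an integer $r\ge1$. Here $\{K<k\}$ is empty if $k\le r$, and equals the $k$-symmetric event $\{S(k)>t\}$ if $k>r$. In particular, $\widetilde N(t)$ is a reverse stopping time.

Our first result is the argument of [9] and [11].

**Proposition 3.1**

If $K$ is a reverse stopping time, then $\overline X(K)=E[X_1\mid K,\overline X(K)]$ a.s.

*Proof:* Apply Equation 3.1 with $Y=I(K=k,\ \overline X(k)\in B)$, where $B$ is any Borel set. This identifies the conditional expectation as $\overline X(k)$ on each event $\{K=k\}$. $\square$

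It follows that $E[\overline X(K)]=\mu$ and $E[\overline X(K)^2]\le E[X^2]$. Moreover, the variables $\overline X(\widetilde N(t))$, $t>0$, are uniformly integrable, since they are conditional expectations of one integrable random variable.

We now compute covariances. Let $W=(X_1-X_2)^2/2$, so that $E[W]=\sigma^2$.

**Proposition 3.2**

If $\sigma^2<\infty$ and $K$ and $L$ are reverse stopping times, then

$$\operatorname{Cov}[\overline X(K),\overline X(L)]=E\left[\frac W{\max(K,L)}\right], \tag{3.2}$$

$$E\big[(\overline X(K)-\overline X(L))^2\big]=E\left[W\,\Big|\frac1K-\frac1L\Big|\right]. \tag{3.3}$$

*Proof:* Let $M=\max(K,L)$. For $k\le l$, the variable $\overline X(l)I(K=k,L=l)$ is $k$-symmetric. By Equation 3.1,

$$E[\overline X(k)\overline X(l);K=k,L=l]=E[X_1\overline X(M);K=k,L=l].$$

The same equation holds for $k>l$, by exchanging the roles of $K$ and $L$. All the stopped means are square integrable, so we may sum over $k$ and $l$ to get $E[\overline X(K)\overline X(L)]=E[X_1\overline X(M)]$.

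Since $\{M=l\}$ is $l$-symmetric, $E[X_1X_j;M=l]=E[X_1X_2;M=l]$ for $2\le j\le l$. Hence

$$E[X_1\overline X(M)]=E\left[\frac{X_1^2+(M-1)X_1X_2}{M}\right]=\mu^2+E\left[\frac{X_1(X_1-X_2)}M\right].$$

Each event $\{M<k\}$ with $k\ge2$ is 2-symmetric, so $M$ is 2-symmetric. We may therefore replace $X_1(X_1-X_2)$ by its average with $X_2(X_2-X_1)$, which is $W$. This proves Equation 3.2.

Equation 3.3 follows because the two stopped means have the same expectation and $1/K+1/L-2/M=|1/K-1/L|$. $\square$

We next compare $\widetilde N(t)$ with the deterministic sample size $n=\lceil t/m\rceil$.

**Proposition 3.3**

As $t\to\infty$:

1. If Equation 2.4 holds, then $\varepsilon(t)\equiv t\,E\big[(\overline X(\widetilde N(t))-\overline X(n))^2\big]\to0$.
2. If only $\sigma^2<\infty$ and $m<\infty$, then $\sqrt t\,\big(\overline X(\widetilde N(t))-\overline X(n)\big)\Rightarrow0$.

*Proof:* For part (1), Equation 3.3 gives

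$$\varepsilon(t)=E\left[W\,\Big|\frac t{\widetilde N(t)}-\frac tn\Big|\right].$$

Both fractions converge to $m$ a.s., and $t/n\le m$. By dominated convergence, it suffices to bound $Wt/\widetilde N(t)$ by an integrable random variable that does not depend on $t$.

Let $A_j=2^{-j}(\tau_3+\dots+\tau_{2^j+2})$ and $A=\sup_{j\ge1}A_j$. Choose $j$ with $\widetilde N(t)<2^j\le2\widetilde N(t)$. Then $t<S(2^j)$, so

$$\frac t{\widetilde N(t)}\le\frac{2S(2^j)}{2^j}\le2(\tau_1+\tau_2+A).$$

Now $A$ is independent of $W$, and

$$E[A]\le m+\sum_{j\ge1}E|A_j-m|\le m+\sum_{j\ge1}\big(2^{-j}\operatorname{Var}[\tau]\big)^{1/2}<\infty.$$

Also $W\le X_1^2+X_2^2$, so $E[W(\tau_1+\tau_2)]\le2E[X^2\tau]+2mE[X^2]<\infty$. Thus $2W(\tau_1+\tau_2+A)$ is the required bound.

For part (2), let $K=\max(\lceil n/2\rceil,N(t))$. Since $N(t)/n\to1$ a.s., we have $K=\widetilde N(t)$ for all large $t$, a.s. Since $t/K\le2m$, Equation 3.3 and dominated convergence give $t\,E[(\overline X(K)-\overline X(n))^2]\to0$. The result follows. $\square$

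## 4. Limit Theorems for the Parallel Estimators

We now average over processors. The remainders $R_i(t)$ are controlled by a simple tail bound. Let $h$ be a positive nondecreasing function on $(0,\infty)$, and let $q=1$ or $2$. If $E[|X|^qh(\tau)]<\infty$, then

$$h(t)\,E\big[|R_1(t)|^q\big]\le E\big[|X|^qh(\tau);\tau>t\big]\to0\qquad\text{as }t\to\infty. \tag{4.1}$$

We begin with unbiasedness and consistency, which need only the standing assumptions of Section 2.

**Proposition 4.1**

1. $E[\widetilde\mu_2]=\mu$ and $E[\overline\mu]=\mu_t$.
2. $\widetilde\mu_2\to\mu$ a.s. if $t\to\infty$ with $P$ and $P_1$ fixed, or if $P,P_1\to\infty$ with $t$ fixed.
3. $E|\widetilde\mu_2-\mu|\to0$ as $t\to\infty$, uniformly in $P$ and $P_1$.

*Proof:* Proposition 3.1 gives $E[\widetilde\mu_1]=\mu$, and part (1) follows from Equation 2.2.

For part (2), as $t\to\infty$ each $R_i(t)$ is eventually zero and each $\overline X_i(N_i(t))\to\mu$ a.s. For fixed $t$, the strong law applied across processors shows that the two terms defining $\widetilde\mu_2$ converge a.s. to $\mu_t$ and $\mu-\mu_t$.

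For part (3), Equation 2.2 gives

$$E|\widetilde\mu_2-\mu|\le E\big|\overline X_1(\widetilde N_1(t))-\mu\big|+4E|R_1(t)|.$$

The first term tends to zero by a.s. convergence and uniform integrability. The second does so by Equation 4.1 with $h=1$. $\square$

This proves Propositions 3.2 and 3.3 of [4], without the moment of order $1+\delta$ assumed there for the joint limit. We next turn to the main central limit theorem.

**Proposition 4.2**

Assume Equation 2.4, and consider any sequence of triples $(P,P_1,t)$ with $1\le P_1\le P$ and $t\to\infty$. Let $h$ be positive and nondecreasing, and let $Z$ be any of the following:

1. $\sqrt{Pt}\,(\widetilde\mu_1-\mu)$ or $\sqrt{Pt}\,(\overline\mu-\mu_t)$, with no restriction on $P$.
2. $\sqrt{Pt}\,(\overline\mu-\mu)$, provided $E[|X|h(\tau)]<\infty$ and $P=O(h(t)^2/t)$.
3. $\sqrt{Pt}\,(\widetilde\mu_2-\mu)$, provided $E[X^2h(\tau)]<\infty$ and $P/P_1=O(h(t)/t)$.

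Then $Z\Rightarrow N(0,m\sigma^2)$, $E[Z^2]\to m\sigma^2$, and the sequence $Z^2$ is uniformly integrable.

*Proof:* Let $n=\lceil t/m\rceil$, and define

$$\mu^*=\frac1P\sum_{i=1}^P\overline X_i(n),\qquad Z^*=\sqrt{Pt}\,(\mu^*-\mu).$$

Here $\mu^*$ is the average of $Pn$ i.i.d. copies of $X$, where $Pn\to\infty$ and $t/n\to m$. By the ordinary central limit theorem $Z^*\Rightarrow N(0,m\sigma^2)$, and $E[(Z^*)^2]=\sigma^2t/n\to m\sigma^2$.

It suffices to show that $E[(Z-Z^*)^2]\to0$. This transfers both limits to $Z$, and together they imply that $Z^2$ is uniformly integrable (Theorem 5.4 of [2]).

The differences $\overline X_i(\widetilde N_i(t))-\overline X_i(n)$ are i.i.d., with mean zero by Proposition 3.1. Therefore

$$Pt\,E\big[(\widetilde\mu_1-\mu^*)^2\big]=\varepsilon(t). \tag{4.2}$$

The right side does not involve $P$, and it tends to zero by Proposition 3.3. This settles the case of $\widetilde\mu_1$.

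By Equation 2.2, the other cases differ from this one only through the terms $\Delta(P)$, $\mu-\mu_t$ and $\Delta(P_1)$. For the rest of part (1), and for parts (2) and (3), respectively, we use

$$Pt\,E[\Delta(P)^2]\le t\,E[R_1(t)^2]\to0,$$

$$\sqrt{Pt}\,|\mu-\mu_t|\le\sqrt{Pt}\,E|R_1(t)|=O\big(h(t)E|R_1(t)|\big)\to0,$$

$$Pt\,E[\Delta(P_1)^2]\le\frac{Pt}{P_1}E[R_1(t)^2]=O\big(h(t)E[R_1(t)^2]\big)\to0.$$

Each limit is an instance of Equation 4.1. The first holds in all three parts, since $E[X^2\tau]<\infty$. $\square$

Taking $h(t)=t$, $t^k$ and $e^{\theta t}$ in part (3) gives the three situations listed in Section 2, i.e., parts (3) and (4) of Proposition 3.7 of [4]. Part (1) gives Proposition 3.5 of [4]. Part (2) with $h(t)=t^k$ or $e^{\theta t}$ gives Proposition 3.6 of [4], whose growth conditions are $P=O(t^{2k-1})$ and $P=O(e^{2\theta t}/t)$. The statements about $Z^2$ give Proposition 3.8 of [4].

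The vector case needs no further work. Suppose that $X$ has covariance matrix $\mathbf C$ and that each component satisfies the relevant hypotheses. Then $Z-Z^*\to0$ in mean square, component by component. The multivariate central limit theorem for $Z^*$ now gives $Z\Rightarrow N(\mathbf 0,m\mathbf C)$, which is Proposition 3.9 of [4].

It remains to treat the limits in which either $P$ or $t$ is fixed. These are Proposition 3.4 and parts (1) and (2) of Proposition 3.7 of [4], and they do not require Equation 2.4. Let $\sigma^2(t)=\operatorname{Var}[\overline X_1(N_1(t))]$.

**Proposition 4.3**

Assume $\sigma^2<\infty$.

1. If $m<\infty$, $P$ and $P_1$ are fixed, and $t\to\infty$, then both $\sqrt{Pt}\,(\widetilde\mu_2-\mu)$ and $\sqrt{Pt}\,(\overline\mu-\mu)$ converge in distribution to $N(0,m\sigma^2)$.
2. If $t$ is fixed and $P\to\infty$, then $\sqrt P\,(\overline\mu-\mu_t)\Rightarrow N(0,\sigma^2(t))$. If also $P_1/P=\alpha\in(0,1]$, then
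$$\sqrt P\,(\widetilde\mu_2-\mu)\Rightarrow N\Big(0,\ \sigma^2(t)-2\mu_tE[R_1(t)]+\operatorname{Var}[R_1(t)]/\alpha\Big).$$

*Proof:* For part (1), the three estimators coincide once $t\ge\max_{i\le P}\tau_{i1}$. By part (2) of Proposition 3.3, $\sqrt{Pt}\,(\widetilde\mu_1-\mu^*)\Rightarrow0$. The result follows from the central limit theorem for $Z^*$.

For part (2) we argue as in [4]. Write $B_i=\overline X_i(N_i(t))$ and $R_i=R_i(t)$. Both are square integrable, since $B_i+R_i$ is by Proposition 3.1 and $|R_i|\le|X_{i1}|$. The statement for $\overline\mu$ is then the ordinary central limit theorem. Next,

$$P\,\widetilde\mu_2=\sum_{i\le P_1}(B_i+R_i/\alpha)+\sum_{P_1<i\le P}B_i$$

consists of two independent i.i.d. sums. Applying the central limit theorem to each gives a normal limit with variance

$$\alpha\operatorname{Var}[B_1+R_1/\alpha]+(1-\alpha)\operatorname{Var}[B_1]=\sigma^2(t)+2\operatorname{Cov}[B_1,R_1]+\operatorname{Var}[R_1]/\alpha.$$

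Since $B_1R_1=0$, the covariance equals $-\mu_tE[R_1]$. $\square$

We conclude this section with two comments on Equation 2.4, neither of which is needed above. First, $E[\tau^2]<\infty$ was used only to show that $m$ and $E[A]$ are finite. By Wiener's dominated ergodic theorem [15], $E[\sup_kS_1(k)/k]<\infty$ whenever $E[\tau\log(1+\tau)]<\infty$. This weaker condition can therefore replace $E[\tau^2]<\infty$ in Propositions 3.3 and 4.2.

Second, the condition $E[X^2\tau]<\infty$ cannot simply be dropped. Let $X=\tau$, with $\Pr\{\tau>x\}=x^{-5/2}$ for $x\ge1$. The other two conditions in Equation 2.4 hold, but

$$t\operatorname{Var}[\overline X_1(\widetilde N_1(t))]\ge t\,E[(X-\mu)^2;\tau>t]\sim5\sqrt t\to\infty.$$

Let $P$ grow so quickly with $t$ that the error in the fixed-$t$ normal approximation of Proposition 4.3 (with $\alpha=1$) tends to zero. Then $\sqrt{Pt}\,(\widetilde\mu_1-\mu)$ is not tight.

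## 5. Summary

This paper has reproved the unbiasedness, consistency and central limit theorems of [4] for the parallel estimation of a mean. The number of replications completed by a deadline, taken to be at least one, is a reverse stopping time. For outputs with finite variance, this yields an exact formula for the mean square distance between the stopped average and a fixed sample average.

Under Equation 2.4, dominated convergence shows that this distance is $o(1/t)$, and the normalized error is the same for any number of processors. The joint central limit theorems, their vector versions and the convergence of second moments then follow from the corresponding facts for i.i.d. averages. The growth conditions of [4] for $\overline\mu$ and $\widetilde\mu_2$ enter only through the tail bound in Equation 4.1. We have not revisited the Taylor expansions for nonlinear functions or the completion time analysis in Sections 4 and 5 of [4].
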